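\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\title{Abrupt loss of memory in a voter model with quenched disorder and a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a voter model with antagonistic links, the biases of individual voters relax according to a signed network Laplacian $M$. We ask whether these biases account for the memory of the whole population, or whether the initial state can survive for longer in correlations between many voters. We treat large sparse networks with symmetric weights, bounded weighted degrees, no very weak links, a mild expansion property and a leading eigenvalue $-\lambda$ that is bounded away from zero. For uniformly random initial opinions, we prove that the initial and current configurations become independent abruptly, at the time when $\Tr e^{2tM}=1$. We also prove cutoff in total variation from every initial configuration, no later than $(1+o(1))\ln N/(2\lambda)$ for $N$ voters. The model has no spontaneous noise. As applications, we find the asymptotic mixing time of the anti-voter model on random regular graphs, and a transition at antagonistic fraction $1/2$ in the mixing time on Erd\H{o}s--R\'enyi graphs whose mean degree is polylogarithmic and much larger than $\ln N$. Erd\H{o}s--R\'enyi graphs of fixed mean degree have no gap and are not covered.
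\end{abstract}

\maketitle

\section{Introduction}

In the voter model \cite{clifford,holley}, individuals change their opinions only by imitation, and a finite connected population ends in consensus. The outcome is different when some relationships are antagonistic, so that a voter contradicts certain neighbours. If the network is frustrated, no configuration satisfies every link and opinions keep changing. This setting includes the anti-voter model \cite{matloff,donnelly}. Its ergodic theory on infinite graphs has been studied in some depth \cite{gantert,maillard,astoquillca}, as has the evolution of mean opinions on finite networks \cite{li}.

Baron \cite{baron} added quenched random link strengths and asked how long an individual stays biased towards one opinion. The biases obey a closed linear equation, so their lifetimes are set by the spectrum of a signed Laplacian. He showed that population averages can miss persistent bias entirely, and he likened this microscopic order to that of a spin glass. One may ask in turn what the individual biases miss. They are $N$ averages of a distribution on $2^N$ configurations. Once they have decayed, has the population forgotten where it started?

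Much less is known about this. Gantert, L\"owe and Steif \cite{gantert} showed that vanishing biases imply ergodicity, which is a qualitative statement. The best mixing bound that we know of is that of Huber and Reinert \cite{huber} for the anti-voter model, which is of order $N^3$ updates on a random regular graph. Sharp results exist for the \emph{noisy} voter model. Cox, Peres and Steif \cite{cox} proved that its distance from equilibrium falls abruptly, a phenomenon known as cutoff. Caddeo and Lubetzky \cite{caddeo} extended this to all initial states on graphs of subexponential growth, and expressed the answer through an autocorrelation function. These proofs, like those for high-temperature Ising and Potts dynamics \cite{lubetzky,sly}, rely on updates that erase a voter's history. No such updates occur here: every opinion is, up to a sign, an exact copy of some initial opinion. The frustrated dynamics is also in general neither monotone nor reversible, and its stationary distribution is not known explicitly.

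In this work, we answer the question for sparse networks whose spectrum stays away from zero, under conditions on the weights and on the growth of neighbourhoods that are listed in Section~\ref{sec:model}. For random initial opinions, the squared biases determine the duration of memory. While their expected sum is large, the initial and current configurations are strongly dependent. Shortly after it falls to one, no observable can detect any dependence. We also establish cutoff from every initial configuration, and an upper bound on the mixing time whose leading constant is sharp. For the anti-voter model on a random regular graph, this replaces $N^3$ updates by an explicit constant times $N\ln N$.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:bias} collects what follows directly from the equation for the biases. The two main theorems are stated in Section~\ref{sec:results}. In Section~\ref{sec:theory} we deduce them from an estimate on the influence of the initial opinions, which is derived in the appendices. Sections~\ref{sec:regular} and~\ref{sec:er} apply the theorems to random networks, and Section~\ref{sec:discussion} discusses their scope.

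\section{Voter model with signed and weighted links}\label{sec:model}

We use the link-centred model of Ref.~\cite{baron}, with opinions written as $\xi_i\in\{-1,1\}$ for $i=1,\dots,N$. Each pair of distinct voters has a weight $J_{ij}=J_{ji}\ge0$ and a sign $a_{ij}=a_{ji}\in\{-1,1\}$. Pairs with $J_{ij}>0$ are links, and links with $a_{ij}=-1$ are antagonistic. At rate $J_{ij}$, voter $i$ replaces its opinion by $a_{ij}\xi_j$. A link is \emph{satisfied} if $\xi_i=a_{ij}\xi_j$.

We call an oriented link $e=(i,j)$ an \emph{arrow}, and write $\xi^e$ for the result of the corresponding update. With $T_eF(\xi)=F(\xi^e)$ and $\nabla_e=T_e-1$, the generator and semigroup of the process $\xi(t)$ are
\begin{equation}
\mathcal L=\sum_eJ_e\nabla_e,\qquad P_t=e^{t\mathcal L}.
\end{equation}
The signed Laplacian is the symmetric, negative semidefinite matrix
\begin{equation}
M_{ij}=a_{ij}J_{ij}-\delta_{ij}d_i,\qquad d_i=\sum_jJ_{ij}.
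\end{equation}
Its leading eigenvalue is denoted by $-\lambda$.

Throughout, $L=\ln N$. For a constant $K\ge1$, we call the network \emph{$K$-admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] Every $d_i$ is at most $K$, and every link has weight at least $L^{-K}$.
\item[(A2)] Every ball of radius $L^{1/5}$ in the graph distance contains at least $L^{11/10}$ voters. Every non-empty set of at most $L$ voters is joined to its complement by links of total weight at least $1/K$.
\item[(A3)] $\lambda\ge1/K$.
\end{enumerate}
Condition (A2) is much weaker than being an expander. Suppose that (A1) holds and that the Laplacian with all signs positive has a spectral gap $\gamma$ bounded away from zero. A set $C$ of at most $N/2$ voters then has boundary weight at least $\gamma|C|/2$, and hence at least $\gamma|C|/(2K)$ outside neighbours. Balls therefore grow exponentially, and (A2) holds for large $N$ after enlarging $K$.

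In the general arguments below, the network is $K$-admissible with $K$ fixed and $N$ is large. All estimates are uniform over such networks and over initial configurations. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. Note that $\|M\|\le2K$, $\|e^{tM}\|=e^{-\lambda t}$ and $\|e^{tM}\|_\infty\le1$.

\section{Relaxation of individual biases}\label{sec:bias}

Since $\mathcal L\xi_i=(M\xi)_i$, the biases $m_i(t)=\E_\sigma\xi_i(t)$ for an initial configuration $\sigma$ are given by $m(t)=e^{tM}\sigma$ \cite{baron}. Averaging over a uniformly random $\sigma$, one obtains
\begin{equation}\label{Z}
Z(t):=\E\sum_im_i(t)^2=\Tr e^{2tM}=\sum_iC_i(2t,0),
\end{equation}
where $C_i(t,0)=\E[\xi_i(t)\xi_i(0)]$ is the autocorrelation that Ref.~\cite{baron} relates to the Edwards--Anderson order parameter. We have $Z(0)=N$ and $Z(t+s)\le e^{-2\lambda s}Z(t)$. There is thus a unique time $t_0\le L/(2\lambda)$ with
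\begin{equation}
Z(t_0)=1.
\end{equation}

We compare the biases with two quantities that take every observable into account. The first is the \emph{memory}
\begin{equation}
\mathcal M(t)=\big\|\mathrm{Law}(\xi(0),\xi(t))-\mathrm{Law}(\xi(0))\otimes\mathrm{Law}(\xi(t))\big\|_{\rm TV},
\end{equation}
where $\xi(0)$ is uniform and the total variation distance takes values in $[0,1]$. The second is the distance from a stationary distribution $\pi$,
\begin{equation}
\Delta_\sigma(t)=\|P_t(\sigma,\cdot)-\pi\|_{\rm TV}.
\end{equation}
Both are non-increasing in $t$. We set $t_\sigma(\epsilon)=\min\{t:\Delta_\sigma(t)\le\epsilon\}$ and $t_{\rm mix}(\epsilon)=\max_\sigma t_\sigma(\epsilon)$.

Large biases force both quantities to be close to one, by the usual second-moment argument (see for example Ref.~\cite{wilson}). Let $D_iG$ be half the difference between the values of $G$ with $\xi_i=1$ and with $\xi_i=-1$, and let $DG=(D_iG)_i$. Differentiating $P_y[(P_{t-y}G)^2]$ with respect to $y$ gives
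\begin{equation}\label{variance}
P_t(G^2)-(P_tG)^2=\int_0^t\sum_eJ_eP_y\big[(\nabla_eP_{t-y}G)^2\big]dy\le4K\int_0^tP_y\big[\|DP_{t-y}G\|^2\big]dy.
\end{equation}
For linear $G$, this yields $\Var_\sigma\langle v,\xi(t)\rangle\le2K^2\|v\|^2$. Letting $t\to\infty$ shows that under $\pi$ the variable $\langle v,\xi\rangle$ has mean zero and obeys the same bound. Chebyshev's inequality with $v=m(t)$ now gives
\begin{equation}\label{lowerD}
\Delta_\sigma(t)\ge1-\frac{16K^2}{\|e^{tM}\sigma\|^2}.
\end{equation}

For the memory, consider the statistic $\langle e^{tM}\xi(0),\xi(t)\rangle$. Under the joint law its conditional mean given $\xi(0)$ is $\|e^{tM}\xi(0)\|^2$, which has mean $Z(t)$ and variance at most $2\Tr e^{4tM}\le2Z(t)$. The total variance of the statistic is therefore at most $4K^2Z(t)$. Under the product law it has mean zero and variance at most $(2K^2+1)Z(t)$. Hence
\begin{equation}\label{lowerM}
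\mathcal M(t)\ge1-\frac{28K^2}{Z(t)}.
\end{equation}

\section{Loss of memory and cutoff}\label{sec:results}

Our first result is a converse to Eq.~(\ref{lowerM}). Since $t_0\ge L/(4K)$, it locates the loss of memory to within a vanishing relative error.

\begin{theorem}\label{thm:memory}
Fix $K$. On $K$-admissible networks, as $N\to\infty$,
\begin{equation}
\mathcal M\big(t_0+3L^{0.95}\big)\to0,
\end{equation}
whereas $\mathcal M(t_0-s)\ge1-28K^2e^{-2s/K}$ for $0\le s\le t_0$.
\end{theorem}

The second result concerns the approach to stationarity from an arbitrary starting point.

\begin{theorem}\label{thm:cutoff}
Fix $K$ and $\epsilon\in(0,1/2)$. On every sufficiently large $K$-admissible network, the stationary distribution is unique, and every initial configuration $\sigma$ satisfies
\begin{gather}
t_\sigma(\epsilon)-t_\sigma(1-\epsilon)\le3L^{0.95},\label{window}\\
\frac{L}{5K}\le t_\sigma(1-\epsilon)\le t_\sigma(\epsilon)\le\frac{L}{2\lambda}+3L^{0.95}.\label{location}
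\end{gather}
In particular, there is cutoff from every initial configuration.
\end{theorem}

At each time $t$, some $\sigma$ has $\|e^{tM}\sigma\|^2\ge Z(t)$. Equations~(\ref{lowerD}) and (\ref{location}) therefore give, for every fixed $\epsilon\in(0,1)$,
\begin{equation}\label{sandwich}
t_0-O(1)\le t_{\rm mix}(\epsilon)\le\frac{L}{2\lambda}+3L^{0.95}.
\end{equation}
The two sides agree to leading order whenever $N^{1-o(1)}$ eigenvalues lie within $o(1)$ of the leading one. We have not tried to optimise the exponent $0.95$.

\section{Bounding the influence of the initial opinions}\label{sec:theory}

The vector $DP_tF$ lists the influence of each initial opinion on the expectation of an observable $F$ at time $t$. For linear $F$, it is transported exactly by $e^{tM}$. The next estimate says that every bounded $F$ behaves almost as well. Put
\begin{equation}
s_0=2L^{0.95},\qquad w=L^{0.9}.
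\end{equation}

\begin{proposition}\label{prop:main}
On every sufficiently large $K$-admissible network, one can assign to each $\tau\in[0,L^2]$ and each configuration $\zeta$ a positive semidefinite matrix $Q_\tau(\zeta)$ and a number $\varepsilon_\tau(\zeta)\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] For all $F$ with $|F|\le1$ and all $v\in\mathbb R^N$,
\begin{equation}\label{main}
|\langle v,DP_{\tau+s_0}F(\zeta)\rangle|\le e^{L^{0.87}}\langle v,Q_\tau(\zeta)v\rangle^{1/2}+\varepsilon_\tau(\zeta)\|v\|.
\end{equation}
\item[(ii)] $\|Q_\tau(\zeta)\|\le e^{-2\lambda\tau}$. If $\tau\ge t_0$, then also $\Tr Q_\tau(\zeta)\le Z(\tau)$.
\item[(iii)] Let $0\le y\le T\le L^2$. Suppose that $\xi(0)$ is uniform, or stationary, or equal to a configuration $\sigma$ with $\|e^{TM}\sigma\|\le L^{1/4}$. Then $\E[\varepsilon_{T-y}(\xi(y))^2]\le N^{-6}$.
\end{enumerate}
\end{proposition}

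The derivation has three parts. In a typical configuration, any single opinion can be reversed by a short sequence of ordinary updates (Appendix~\ref{app:flex}). Combined with a smoothing estimate for such sequences, this takes the place of spontaneous noise (Appendix~\ref{app:smooth}). Finally, the higher derivatives of $P_tF$ obey a hierarchy of equations in which order $n$ is damped at rate $n\lambda$. The hierarchy can be truncated, because many initial opinions are unlikely all to have surviving copies (Appendix~\ref{app:hierarchy}). We now deduce the theorems.

\subsection{Loss of memory: proof of Theorem~\ref{thm:memory}}

The lower bound follows from Eq.~(\ref{lowerM}). For the upper bound we use an inequality of Ivanisvili, van Handel and Volberg (Ref.~\cite{ivv}, Theorem~1.2). It implies that for any map $\Psi$ from $\{-1,1\}^N$ to a normed space $X$, and for uniform $\sigma$,
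\begin{equation}\label{pisier}
\E\|\Psi(\sigma)-\E\Psi\|_X\le\frac{\pi}{2}\sup_\delta\E\Big\|\sum_j\delta_j\sigma_jD_j\Psi(\sigma)\Big\|_X.
\end{equation}
The supremum is over random vectors $\delta$, independent of $\sigma$, whose entries are independent with mean zero and variance one.

Let $T=t_0+w$ and $\Psi(\sigma)=P_{T+s_0}(\sigma,\cdot)$, with the $\ell^1$ norm on measures. The left side of Eq.~(\ref{pisier}) is $2\mathcal M(T+s_0)$. The norm on the right is $\sup_{|F|\le1}\langle v,DP_{T+s_0}F(\sigma)\rangle$, where $v_j=\delta_j\sigma_j$. Given $\sigma$, the vector $v$ is centred with identity covariance. Proposition~\ref{prop:main} thus gives
\begin{equation}
\mathcal M(T+s_0)\le e^{L^{0.87}}Z(T)^{1/2}+N^{-5/2}\le e^{L^{0.87}-\lambda w}+N^{-5/2}\to0.
\end{equation}
Since $w+s_0\le3L^{0.95}$, the theorem follows.\qed

\subsection{Cutoff: proof of Theorem~\ref{thm:cutoff}}

The lower bound in Eq.~(\ref{location}) follows from Eq.~(\ref{lowerD}), because $\|e^{tM}\sigma\|^2\ge Ne^{-4Kt}$.

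For the upper bound, take $T=L/(2\lambda)+w$. Every $\sigma$ then has $\|e^{TM}\sigma\|\le1$, so Proposition~\ref{prop:main} with $y=0$ gives
\begin{equation}\label{gradient}
\max_\sigma\|DP_{T+s_0}F(\sigma)\|\le e^{L^{0.87}-\lambda T}+N^{-3}=o(N^{-1/2})
\end{equation}
for $|F|\le1$. Extend $P_{T+s_0}F$ multilinearly to $[-1,1]^N$. Its gradient at any point is an average of the vectors $DP_{T+s_0}F(\sigma)$, and the cube has diameter $2\sqrt N$. The oscillation of $P_{T+s_0}F$ is therefore $o(1)$, uniformly in $F$. This proves the upper bound and the uniqueness of $\pi$.

It remains to bound the window. The use of variance estimates along the trajectory for this purpose is familiar from the work of Salez and of Pedrotti and Salez \cite{salez,pedrotti}. Let $t=t_\sigma(1-\epsilon)$, and now put $T=t+w$. Equation~(\ref{lowerD}) gives $\|e^{TM}\sigma\|^2\le16K^2/\epsilon$, so part (iii) of the proposition applies. For $|F|\le1$, set $G=P_{w+s_0}F$. By Eq.~(\ref{variance}),
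\begin{equation}
\Var_\sigma G(\xi(t))\le4K\int_0^t\E_\sigma\|DP_{T-y+s_0}F(\xi(y))\|^2dy\le8KL^2\big(e^{2L^{0.87}-2\lambda w}+N^{-6}\big)=o(1).
\end{equation}
The same calculation, with a stationary start and with $t'=L/(2\lambda)$ in place of $t$, shows that $\Var_\pi G\le\Var_\pi(P_{t'}G)+o(1)$. The oscillation of $P_{t'}G$ is $o(1)$ by Eq.~(\ref{gradient}), so $\Var_\pi G=o(1)$ as well.

Suppose that $\Delta_\sigma(T+s_0)>\epsilon$. For a suitable indicator function $F$, the means of $G$ under $P_t(\sigma,\cdot)$ and under $\pi$ then differ by more than $\epsilon$. Both variances are $o(1)$, so Chebyshev's inequality gives $\Delta_\sigma(t)=1-o(1)$. This contradicts the choice of $t$ and proves Eq.~(\ref{window}).\qed

\section{The effect of a sparse interaction network on memory}\label{sec:regular}

We now choose the signs as in Ref.~\cite{baron}: each link is antagonistic with a fixed probability $f$, independently of the others. The statements in this section and the next hold with probability tending to one over the disorder, and for any fixed $\epsilon\in(0,1)$.

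\subsection{Expanders with heterogeneous weights}

\begin{corollary}\label{cor:expander}
Consider expander graphs with bounded degrees, all at least three, and with link weights in a fixed compact subset of $(0,\infty)$. For every $f\in(0,1)$, the signed network is $K$-admissible for some constant $K$. Theorems~\ref{thm:memory} and~\ref{thm:cutoff} therefore apply.
\end{corollary}

\begin{proof}
Only (A3) needs to be checked. Suppose that a given set of links is exactly the set left unsatisfied by some configuration. The signs on a spanning tree then determine that configuration up to a global flip, and so determine all the other signs. There are at least $N/2$ of these, so the event has probability at most $\max(f,1-f)^{N/2}$. A union bound over small sets of links shows that, for some constant $c>0$, every configuration leaves at least $cN$ links unsatisfied. Hence $-\langle\sigma,M\sigma\rangle/N$ is bounded away from zero, uniformly in $\sigma$.

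Let $v$ be a unit leading eigenvector of $M$, and let $\gamma$ be the unsigned gap. Since $(|v_i|-|v_j|)^2\le(v_i-a_{ij}v_j)^2$, the vector $(|v_i|)_i$ lies within $\sqrt{2\lambda/\gamma}$ of the constant positive unit vector. So $v$ lies within the same distance of $\sigma/\sqrt N$ for some configuration $\sigma$. The triangle inequality gives $(-\langle\sigma,M\sigma\rangle/N)^{1/2}\le\sqrt\lambda+\sqrt{2\|M\|\lambda/\gamma}$, and so $\lambda$ is bounded away from zero.
\end{proof}

\subsection{Random regular graphs and the anti-voter model}

\begin{corollary}\label{cor:regular}
Take a uniformly random $p$-regular graph, with $p\ge3$ fixed and weights $1/p$. For every $f\in(0,1]$, the network is $K$-admissible for some constant $K$, and
\begin{equation}\label{regular}
t_0=(1+o(1))\frac{\ln N}{2\gamma_p},\qquad\gamma_p=1-\frac{2\sqrt{p-1}}{p}.
\end{equation}
For the anti-voter model $(f=1)$, the mixing time $t_{\rm mix}(\epsilon)$ has the same asymptotic value.
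\end{corollary}

\begin{proof}
By Friedman's theorem \cite{friedman}, all adjacency eigenvalues but the largest have modulus at most $2\sqrt{p-1}+o(1)$. This gives admissibility for $f<1$ by Corollary~\ref{cor:expander}. For $f=1$ it gives $\lambda\ge\gamma_p-o(1)$, and admissibility follows directly.

The entries of $e^{2tM}$ are bounded in modulus by those obtained with all signs positive. Hence $Z(t)\le1+Ne^{-2(\gamma_p-o(1))t}$, which together with (A3) bounds $t_0$ from above. Almost every voter has a tree-like neighbourhood, and the signs multiply to one along any closed walk on a tree. The spectral density of $M$ therefore converges to the shifted and rescaled Kesten--McKay law \cite{mckay}, whose upper edge is $-\gamma_p$. For every $\delta>0$, a positive fraction of the eigenvalues thus exceeds $-\gamma_p-\delta$, which bounds $t_0$ from below. The last claim follows from Eq.~(\ref{sandwich}).
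\end{proof}

The constant in Eq.~(\ref{regular}) increases as $p$ decreases, and it does not depend on $f$. Both features agree with the picture that Ref.~\cite{baron} gives for individual biases.

\section{The effect of degree fluctuations and of antagonistic links}\label{sec:er}

On Erd\H{o}s--R\'enyi graphs, Ref.~\cite{baron} describes a tail of eigenvalues outside the bulk, as well as a single outlier near $-2f$. Above the connectivity threshold, we can determine what each of these does to the full dynamics.

\begin{corollary}\label{cor:er}
Fix $c>1$, $c'>1$ and $f\in(0,1]$. Take an Erd\H{o}s--R\'enyi graph with link probability $p/N$ and weights $1/p$, where $cL\le p\le L^{c'}$. The network is $K$-admissible for some constant $K$, and
\begin{equation}\label{ertime}
t_0=(1+o(1))\,\frac p2\ln\frac{p}{p-\ln N}.
\end{equation}
If in addition $p/\ln N\to\infty$, then
\begin{equation}\label{ermix}
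t_{\rm mix}(\epsilon)=(1+o(1))\frac{\ln N}{2\min(1,2f)}.
\end{equation}
\end{corollary}

\begin{proof}
Chernoff bounds place all the $d_i$ between two positive constants. The adjacency matrices of the positive and negative links each lie within $O(\sqrt p)$ of their means in operator norm (Ref.~\cite{lei}, Theorem~5.2). With $u$ the constant positive unit vector, it follows that
\begin{equation}
\|M-M_0\|=o(1),\qquad M_0=-\mathrm{diag}(d_i)+(1-2f)uu^{\mathsf T},\qquad\|\mathrm{diag}(d_i)u-u\|=o(1).
\end{equation}
Thus $\|Mu+2fu\|=o(1)$, while $\langle v,Mv\rangle\le-\min_id_i+o(1)$ for unit vectors $v\perp u$. Hence $\lambda\ge\min(2f,\min_id_i)-o(1)$. The same argument without signs bounds the unsigned gap from below, so the network is admissible.

Let $Y(t)=\sum_ie^{-2td_i}$. Interlacing gives $|\Tr e^{2tM_0}-Y(t)|\le1$, and $Z(t)=N^{o(1)}\Tr e^{2tM_0}$ for $t=O(L)$. Let $t_1=(p/2)\ln[p/(p-L)]$, which is of order $L$. Both $Y$ and $Z$ decay at rates bounded away from zero, so Eq.~(\ref{ertime}) will follow once we show that $\ln Y(t_1)=o(L)$.

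One has $\E Y(t_1)=N(1-L/N)^{N-1}\to1$, which gives the upper bound. For the lower bound, note that weighting the degree distribution by $e^{-2t_1d_i}$ turns it into a binomial law with parameters $N-1$ and $(p-L)/(N-L)$. This law gives mass of order $p^{-1/2}$ to $x=\lfloor p-L\rfloor$. The number $X$ of voters with $x$ neighbours therefore satisfies $e^{-2t_1x/p}\,\E X=N^{-o(1)}$. In particular $\E X\to\infty$. Two degrees share only one potential link, so $\E X^2=(1+o(1))(\E X)^2$. Hence $X\ge\E X/2$ with probability tending to one, as required.

If $p/L\to\infty$, then $d_i=1+o(1)$ uniformly. Equation~(\ref{sandwich}) gives the upper bound in Eq.~(\ref{ermix}), as well as the lower bound $(1-o(1))L/2$. For the consensus state $\sigma=\sqrt Nu$, Jensen's inequality gives $\|e^{tM}\sigma\|^2\ge Ne^{-(4f+o(1))t}$. Equation~(\ref{lowerD}) then supplies the lower bound $(1-o(1))L/(4f)$.
\end{proof}

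So the memory of random initial opinions is set by the voters with about $p-\ln N$ neighbours, and the outlier does not affect it to leading order. The outlier does set the worst-case mixing time when $p\gg\ln N$ and $f<1/2$.

\section{Discussion and conclusion}\label{sec:discussion}

On admissible networks, the individual biases studied in Ref.~\cite{baron} tell us how long the whole population remembers random initial opinions. No correlation, of any order, outlasts them on the scale $\ln N$. The relevant spectral quantity is the trace in Eq.~(\ref{Z}), while the leading eigenvalue gives a bound that is valid for every initial state. Frustration alone is enough to produce cutoff, even on tree-like networks where almost no voter can see a frustrated cycle nearby.

The results have limits. They are asymptotic, and our estimates are too wasteful to be used at the sizes reached in simulations. The assumptions exclude Erd\H{o}s--R\'enyi graphs of fixed mean degree and the gamma-distributed weights of Ref.~\cite{baron}, for which the spectrum reaches zero. The proofs also use the symmetry of the rates, so they do not cover node-centred updates on irregular graphs.

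Theorem~\ref{thm:cutoff} does not locate the cutoff for a general initial state. The results for the noisy model \cite{caddeo} suggest that this will involve the time needed to build up pair correlations. It would be interesting to know whether the worst-case mixing time on admissible networks is always, to leading order, the time at which $\max_\sigma\|e^{tM}\sigma\|$ falls to one.

\appendix

\section{Reversing a single opinion by ordinary updates}\label{app:flex}

\subsection{Diffuse distributions}

Put $b=3K^2$. We call a distribution of $\xi$ \emph{diffuse} if
\begin{equation}
\E e^{\langle v,\xi\rangle}\le\exp\big(\sqrt L\|v\|+b\|v\|^2\big)\qquad\text{whenever }\|v\|_\infty\le1.
\end{equation}
For such $v$, the inequality $e^x-1\le x+\frac54x^2$ on $[-2,2]$ gives
\begin{equation}\label{expgen}
\mathcal Le^{\langle v,\xi\rangle}\le\big(\langle Mv,\xi\rangle+5K\|v\|^2\big)e^{\langle v,\xi\rangle}.
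\end{equation}
We apply this at time $y$ to the vector $e^{(t-y)M}v$, whose time derivative cancels the linear term. Since $\frac{d}{dy}\|e^{yM}v\|^2\le-2\lambda\|e^{yM}v\|^2$ and $5K/(2\lambda)\le b$, integration gives
\begin{equation}\label{expmoment}
\E_\zeta e^{\langle v,\xi(t)\rangle}\le\exp\big(\langle e^{tM}v,\zeta\rangle+b\|v\|^2-b\|e^{tM}v\|^2\big).
\end{equation}
Diffuse distributions therefore remain diffuse under the dynamics. Letting $t\to\infty$ shows that any stationary distribution satisfies $\E e^{\langle v,\xi\rangle}\le e^{b\|v\|^2}$. So does the uniform distribution.

\subsection{Flexible configurations}

Let $R=\lfloor L^{1/5}\rfloor$ and $k_0=\lceil L\rceil$. For each voter $j$, fix a breadth-first spanning tree $\mathcal T_j$ of the ball of radius $R$ around $j$. We call $\zeta$ \emph{flexible} if every configuration that differs from $\zeta$ at no more than $k_0$ voters has both a satisfied and an unsatisfied link in every $\mathcal T_j$.

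\begin{lemma}\label{lem:typical}
Under a diffuse distribution, $\xi$ fails to be flexible with probability at most $e^{-L^{1.05}}$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal T_j$ has $n\ge L^{1.1}$ voters. Exactly four sign patterns $\chi$ on this tree satisfy all or none of its links. If flexibility fails at $j$, one of them has $\langle\chi,\xi\rangle\ge n-2k_0\ge n/2$. Since $\sqrt{Ln}\le n/4$, Markov's inequality with $v=\chi/(8b)$ bounds the probability of this event by $e^{-n/(64b)}$. Now sum over the $4N$ choices of $j$ and $\chi$.
\end{proof}

Write $\zeta^S$ for $\zeta$ with the opinions in $S$ reversed. A \emph{word} is a finite sequence of arrows, applied from left to right. The next lemma is a local, quantitative statement about which states communicate, a question studied for the anti-voter model in Ref.~\cite{donnelly}.

\begin{lemma}\label{lem:word}
There is an integer $r=O(R^2)$ with the following property. If $\zeta$ has an unsatisfied link in $\mathcal T_j$ and $\zeta^{\{j\}}$ has a satisfied link in $\mathcal T_j$, then some word of at most $r$ arrows of $\mathcal T_j$ takes $\zeta$ to $\zeta^{\{j\}}$.
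\end{lemma}

\begin{proof}
The tree $\mathcal T_j$ has depth at most $R$ and more than $2R+1$ voters, so some voter $c$ has at least three neighbours in it. Select three links at $c$ and the two links in the statement. We work on the smallest subtree containing $j$ and these links. It has at most $5R+1$ voters, and $c$ has between three and six neighbours in it.

After multiplying the opinions by fixed signs, we may assume that every link of this subtree is positive. The starting configuration is then not constant, and the target is not $\pm\chi$, where $\chi$ is the alternating pattern. Call a configuration \emph{central} if the neighbours of $c$ do not all agree. We connect the start to the target through central configurations.

First, any non-constant configuration can be made central in $O(R)$ updates. If the neighbours of $c$ agree, take a voter with the other opinion and copy that opinion along a shortest path to one of them.

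Second, any central configuration can be turned into any other in $O(R^2)$ updates. In a central configuration, $c$ can be given either opinion, and can then pass it to any neighbour. The non-constant patterns on three or more sites are connected by single flips. The neighbours of $c$ can thus be given any non-constant pattern in $O(1)$ updates that change only $c$ and its neighbours. Now treat the branches at $c$ in turn. Give opposite opinions to two neighbours of $c$ outside the current branch. Then send the required opinions from $c$ to the voters of that branch, starting with the most distant. When every branch is done, set the neighbours of $c$, and finally $c$ itself.

Third, the target can be reached from a central configuration in $O(R)$ updates. A single flip $\alpha\to\beta$ is an allowed update exactly when $\chi\beta\to\chi\alpha$ is one, where products are taken site by site. Multiplication by $\chi$ preserves centrality and makes the target non-constant. The claim therefore follows from the first step by reversing the sequence.
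\end{proof}

\section{Smoothing without spontaneous noise}\label{app:smooth}

\subsection{Differences along arrows}

For a word $\omega=(e_1,\dots,e_n)$, write $J_\omega=J_{e_1}\cdots J_{e_n}$, $T_\omega=T_{e_1}\cdots T_{e_n}$ and $\nabla_\omega=\nabla_{e_1}\cdots\nabla_{e_n}$. The following proof combines two standard tools: a Bessel inequality of the kind that arises in Poisson chaos expansions \cite{last}, and the commutator bound used to show that local dynamics are analytic in time \cite{robinson}.

\begin{lemma}\label{lem:arrows}
For $|F|\le1$, $1\le n\le L^2$ and every configuration $\zeta$,
\begin{equation}
\sum_{|\omega|=n}J_\omega\,[\nabla_\omega P_1F(\zeta)]^2\le L^{11n}.
\end{equation}
\end{lemma}

\begin{proof}
On the simplex $0\le s_1\le\dots\le s_n\le1$, define
\begin{equation}
\Phi_\omega(s)=P_{s_1}\nabla_{e_1}P_{s_2-s_1}\nabla_{e_2}\cdots\nabla_{e_n}P_{1-s_n}F(\zeta).
\end{equation}
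We wish to bound the values $\Phi_\omega(0)$. Applying the identity in Eq.~(\ref{variance}) $n$ times, and then Jensen's inequality, gives
\begin{equation}\label{bessel}
\sum_{|\omega|=n}J_\omega\int\Phi_\omega(s)^2ds\le1.
\end{equation}

Differentiation with respect to $s_l$ replaces $\nabla_{e_l}$ by $[\mathcal L,\nabla_{e_l}]$. Arrows with no common voter commute, and the arrows that touch a given voter have total rate at most $2K$. In an iterated commutator, the $x$th new arrow must touch one of at most $x+1$ voters. The $g$-fold commutator of $\mathcal L$ with $\nabla_e$ therefore has maximum norm at most $2\prod_{x=1}^g4K(x+1)\le2(8K)^gg!$. It follows that $|\partial^\beta\Phi_\omega|\le2^n(8K)^{|\beta|}\beta!$ for every multi-index $\beta$.

Put $h=1/(8eKn^2)$ and $q=\lceil nL\rceil$. Consider the part of the simplex where the gaps $s_1,s_2-s_1,\dots,s_n-s_{n-1}$ all lie in $[0,h]$. This is a cube in the gap variables. On it, $\Phi_\omega$ differs from its Taylor polynomial at zero of degree $q-1$ by at most $2^n(8K\sum_ls_l)^q\le2^ne^{-q}$.

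Expansion in Legendre polynomials shows that a polynomial $\Pi$ in one variable, of degree less than $q$, satisfies $\Pi(0)^2\le(q^2/h)\int_0^h\Pi^2$. Applying this to the Taylor polynomial in each gap variable gives
\begin{equation}
\Phi_\omega(0)^2\le2(q^2/h)^n\int\Phi_\omega(s)^2ds+2(4q^2)^ne^{-2q}.
\end{equation}
We sum over $\omega$ with weights $J_\omega$, using Eq.~(\ref{bessel}) and $\sum_\omega J_\omega\le(KN)^n$. The result is at most $2(q^2/h)^n+2(4Kq^2/N)^n$. Since $q^2/h=O(L^{10})$, the lemma follows.
\end{proof}

\subsection{Differences in the opinions}

For a set $B$ of voters, let $D_B=\prod_{i\in B}D_i$, and let $D^nG$ be the vector $(D_BG)_{|B|=n}$. Note that $|D_BG|\le\max|G|$. Put $\kappa=L^{0.41}$.

\begin{lemma}\label{lem:apriori}
If $\zeta$ is flexible, $|F|\le1$, $s\ge1$ and $1\le n\le k_0$, then $\|D^nP_sF(\zeta)\|\le e^{\kappa n}$.
\end{lemma}

\begin{proof}
Let $G=P_1(P_{s-1}F)$ and fix $B$ with $|B|=n$. Join two members of $B$ if they are within distance $2R$, and let $B_1,B_2,\dots$ be the resulting components. For $S\subseteq B_\alpha$, we apply Lemma~\ref{lem:word} to the members of $S$ in turn, as flexibility allows. This gives a word $\omega(S)$ of length at most $r|S|$ that takes $\zeta$ to $\zeta^S$ and involves only voters within distance $R$ of $B_\alpha$. These neighbourhoods are disjoint for different $\alpha$, so
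\begin{equation}
D_BG(\zeta)=\pm2^{-n}\prod_\alpha\Big[\sum_{S\subseteq B_\alpha}(-1)^{|S|}\big(T_{\omega(S)}-1\big)\Big]G(\zeta).
\end{equation}
Subtracting $1$ has no effect here, because $\sum_S(-1)^{|S|}=0$. On expanding each $T_e$ as $1+\nabla_e$, one finds that
\begin{equation}
|D_BG(\zeta)|\le2^{rn}|\nabla_\omega G(\zeta)|
\end{equation}
for some word $\omega$ of length at most $rn$ that has an arrow within distance $R$ of every $B_\alpha$.

We next count the sets $B$ that can lead to a given $\omega$. By (A1), each voter has at most $KL^K$ neighbours, so a ball of radius $2R$ has at most $V=(2KL^K)^{2R}$ voters. The members of $B$ can be listed so that each is within distance $2R$ of an earlier member or of an endpoint of an arrow of $\omega$. There are thus at most $(3rnV)^n$ such sets.

Finally, $J_\omega\ge L^{-Krn}$ and $rn\le L^2$. Lemma~\ref{lem:arrows}, summed over the possible lengths, gives
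\begin{equation}
\|D^nG(\zeta)\|^2\le4^{rn}(3rnV)^nL^{Krn}\,rnL^{11rn}=\exp\big[O(nL^{0.4}\ln L)\big].
\end{equation}
This is at most $e^{2\kappa n}$ for large $N$.
\end{proof}

\section{Derivation of Proposition~\ref{prop:main}}\label{app:hierarchy}

\subsection{The hierarchy of derivatives}

Write $g_B=D_BG$, and let $A_i$ denote the average over $\xi_i=\pm1$. We use $B+i$ and $B-j$ for the addition and removal of an element. One has
\begin{equation}
\nabla_{(i,j)}G=(a_{ij}\xi_j-\xi_i)D_iG,\qquad A_i=1-\xi_iD_i,\qquad D_j(\xi_jG)=A_jG.
\end{equation}
It follows that
\begin{equation}\label{cases}
D_B\nabla_{(i,j)}G=
\begin{cases}
\nabla_{(i,j)}g_B,&i,j\notin B,\\
-g_B,&i\in B,\\
a_{ij}A_jg_{B-j+i}+A_ig_B-g_B,&i\notin B,\ j\in B.
\end{cases}
\end{equation}
The last line can also be written as $\nabla_{(i,j)}g_B+a_{ij}g_{B-j+i}-2a_{ij}\xi_jg_{B+i}$, and $\nabla_{(i,j)}g_B=0$ when $i\in B$. Summing over arrows therefore gives
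\begin{equation}\label{hierarchy}
D^n\mathcal LG=(\mathcal L+H_n)D^nG+W_n(\xi)D^{n+1}G,
\end{equation}
where
\begin{align}
(H_ng)_B&=-\sum_{j\in B}d_jg_B+\sum_{j\in B,\,i\notin B}a_{ij}J_{ij}g_{B-j+i},\\
(W_n(\xi)g)_B&=-2\sum_{j\in B,\,i\notin B}a_{ij}J_{ij}\xi_jg_{B+i}.
\end{align}

Consider the sum of $n$ copies of $M$, each acting on one factor of $(\mathbb R^N)^{\otimes n}$. The matrix $H_n$ is the compression of this sum to the symmetric tensors that vanish when two indices coincide. Eigenvalue interlacing gives the first two of the following bounds, and the row and column sums give the others:
\begin{equation}\label{norms}
\|e^{tH_n}\|\le e^{-n\lambda t},\quad\Tr e^{2tH_n}\le Z(t)^n,\quad\|e^{tH_n}\|_\infty\le1,\quad\|W_n\|,\|W_n\|_\infty\le2K(n+1).
\end{equation}

Fix $1\le l<k\le k_0$. Since $\mathcal L$ acts on $\xi$ and $H_n$ acts on $B$, the two commute. Iterating Duhamel's formula for Eq.~(\ref{hierarchy}) and using the Markov property, we obtain
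\begin{align}\label{duhamel}
D^lP_\tau G(\zeta)={}&\sum_{n=l}^{k-1}\E_\zeta\big[U_{l,n}(\tau)D^nG(\xi(\tau))\big]\nonumber\\
&+\int_0^\tau\E_\zeta\big[U_{l,k-1}(y)W_{k-1}(\xi(y))D^kP_{\tau-y}G(\xi(y))\big]dy.
\end{align}
The random matrices $U_{l,n}$ do not depend on $G$. They are defined by
\begin{equation}
U_{l,l}(\tau)=e^{\tau H_l},\qquad U_{l,n+1}(\tau)=\int_0^\tau U_{l,n}(y)W_n(\xi(y))e^{(\tau-y)H_{n+1}}dy.
\end{equation}
Set $c_n(\tau)=(2Kk\tau)^n/n!$ and $\Lambda=[6K(1+\tau)]^k$, so that $\sum_{n=0}^kc_n(\tau)\le\Lambda$. For $l\le n<k$, Eq.~(\ref{norms}) gives
\begin{equation}\label{Ubounds}
\|U_{l,n}(\tau)\|_\infty\le c_{n-l}(\tau),\qquad\|U_{l,n}(\tau)\|\le c_{n-l}(\tau)e^{-l\lambda\tau}.
\end{equation}
When $\tau\ge t_0$, the Hilbert--Schmidt norm also satisfies
\begin{equation}\label{HS}
\|U_{l,n}(\tau)\|_{\rm HS}\le c_{n-l}(\tau)Z(\tau)^{1/2}.
\end{equation}
To see this, note that the integrand defining $U_{l,n}$ is a product of matrices $W$ and of factors $e^{y_xH_x}$ with $\sum_xy_x=\tau$. Since $Z(\tau)\le1$, the Schatten norm of $e^{y_xH_x}$ of order $2\tau/y_x$ is at most $Z(\tau)^{y_x/(2\tau)}$. H\"older's inequality for Schatten norms then gives Eq.~(\ref{HS}).

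To control the last term of Eq.~(\ref{duhamel}), define
\begin{equation}
\phi_k(s,\zeta)=\sup_{|F|\le1}\|D^kP_sF(\zeta)\|_\infty.
\end{equation}
This is at most one and is non-increasing in $s$. Now put $G=P_sF$ in Eq.~(\ref{duhamel}), with $s\ge1$ and $|F|\le1$. We use Lemma~\ref{lem:apriori} when $\xi(\tau)$ is flexible, and the bounds in maximum norm for everything else. For any vector $v$, the result is
\begin{equation}\label{master}
|\langle v,D^lP_{s+\tau}F(\zeta)\rangle|\le e^{\kappa k}\sum_{n=l}^{k-1}\E_\zeta\|U_{l,n}(\tau)^{\mathsf T}v\|+\|v\|_1\,\mathcal E_\tau(\zeta),
\end{equation}
where
\begin{equation}\label{error}
\mathcal E_\tau(\zeta)=\Lambda\,\mathbb P_\zeta(\xi(\tau)\text{ is not flexible})+\int_0^\tau c_{k-l}'(y)\,\E_\zeta\phi_k(s+\tau-y,\xi(y))\,dy\le2\Lambda.
\end{equation}

\subsection{Truncating the hierarchy}

We start from a bound that ignores the signs. It rests on negative correlation between the survival of different opinions, an idea that goes back to Arratia \cite{arratia}.

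\begin{lemma}\label{lem:dilute}
For $1\le s\le L$, and for all $k$ and $\zeta$, one has $\phi_k(s,\zeta)\le[(1+K)/\sqrt s\,]^k$.
\end{lemma}

\begin{proof}
Let $S_j(s)$ be the set of voters whose opinion at time $s$ descends from the initial opinion of $j$. Given the updates, $D_B$ annihilates $F(\xi(s))$, viewed as a function of $\xi(0)$, unless $S_j(s)\ne\emptyset$ for all $j\in B$. It suffices to bound the probability of this event.

Each $S_j$ is a Markov chain. Let $\psi_s(S)$ be its probability of surviving for time $s$ from the set $S$, which is increasing in $S$. Consider the product $\prod_{j\in B}\psi_{s-y}(S_j(y))$ for $0\le y\le s$. Each factor is a martingale. An update changes at most two factors, and if it changes two, it raises one and lowers the other. The product is therefore a supermartingale, and the joint survival probability is at most $\prod_{j\in B}\psi_s(\{j\})$.

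By the symmetry of the weights, $|S_j|$ is a martingale with steps $\pm1$. Stop it on reaching $0$ or $n=\lceil\sqrt s\,\rceil$. It reaches $n$ with probability $1/n$. Until it stops, its jump rate is at least $2/K$ by (A2). Optional stopping for $|S_j|^2$ then bounds the mean stopping time by $Kn/2$. Hence $\psi_s(\{j\})\le1/n+Kn/(2s)\le(1+K)/\sqrt s$.
\end{proof}

Let $\eta_k(s)$ be the supremum of $\E\phi_k(s,\xi)$ over diffuse distributions of $\xi$. Take $v$ to be a coordinate vector in Eq.~(\ref{master}). Since diffuse distributions stay diffuse, Lemma~\ref{lem:typical} gives
\begin{equation}\label{recursion}
\eta_l(s+\tau)\le[6K(1+\tau)]^k\big[e^{\kappa k-l\lambda\tau}+e^{-L^{1.05}}+\eta_k(s)\big].
\end{equation}
We use this twice to lower the order at which the hierarchy can be truncated.

First take $k=k_0$, $l=k_1:=\lceil L^{0.98}\rceil$, $s=L^{0.9}$ and $\tau=L^{0.44}$. The prefactor is at most $e^{L\ln L}$. We have $\kappa k=O(L^{1.41})$ and $l\lambda\tau\ge L^{1.42}/K$, so the first two terms contribute less than any power of $1/N$. By Lemma~\ref{lem:dilute}, the third contributes at most $[O(L^{-0.01})]^{k_0}$. Hence $\eta_{k_1}(L^{0.9}+L^{0.44})\le N^{-20}$.

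Next take $k=k_1$, $l=k_2:=\lceil L^{0.45}\rceil$, $s=L^{0.9}+L^{0.44}$ and $\tau=L^{0.95}$. The prefactor is now at most $N$, while $\kappa k=O(L^{1.39})$ and $l\lambda\tau\ge L^{1.4}/K$. Since $s+\tau\le s_0$, we conclude that
\begin{equation}\label{truncation}
\eta_{k_2}(s_0)\le N^{-10}.
\end{equation}

\subsection{Early times}

A process started from a fixed configuration is not diffuse at first. The next lemma shows that Eq.~(\ref{truncation}) can nevertheless be used along the whole trajectory.

\begin{lemma}\label{lem:early}
Under the assumptions of Proposition~\ref{prop:main}(iii), the law of $\xi(T)$ is diffuse, and $\E\phi_{k_2}(s_0+T-y,\xi(y))\le N^{-10}$ for all $0\le y\le T$.
\end{lemma}

\begin{proof}
The first claim follows from Eq.~(\ref{expmoment}). For the second, we introduce a Markov chain on pairs $(B,\xi)$ with $|B|=k_2$, which we call the marked chain. For each arrow $(i,j)$ with $j\in B$ and $i\notin B$, the usual update is replaced by two transitions, each of rate $J_{ij}$. The first resamples $\xi_i$ uniformly. The second replaces $B$ by $B-j+i$ and resamples $\xi_j$ uniformly. All other arrows act as usual.

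By Eq.~(\ref{cases}) and the symmetry of the weights, the function $(B,\xi)\mapsto D_BP_tG(\xi)$ solves the backward equation of this chain with two modifications. Transitions of the second kind carry the sign $a_{ij}$, and there is killing at rate $\sum_{i,j\in B}J_{ij}$. The modulus of the solution is bounded by the solution without signs or killing, started from the modulus of the initial data. Taking $G=P_{s_0}F$ gives
\begin{equation}\label{marked}
\phi_{k_2}(s_0+t,\zeta)\le\max_B\widehat\E_{B,\zeta}\,\phi_{k_2}(s_0,\xi(t)),
\end{equation}
where $\widehat\E$ refers to the marked chain.

Run the ordinary dynamics until time $y$. Then run the marked chain until time $T$, starting from a set $B$ that attains the maximum in Eq.~(\ref{marked}) for $\zeta=\xi(y)$ and $t=T-y$. By Eq.~(\ref{truncation}), it is enough to show that the final configuration has a diffuse law.

The marked chain adds or removes single-opinion updates of total rate at most $3Kk_2$. For $\|v\|_\infty\le1$, each of these changes $e^{\langle v,\xi\rangle}$ by a relative amount of at most $7\|v\|$. Equation~(\ref{expgen}) thus holds with an extra term $21Kk_2\|v\|$ in the bracket. The exponent in Eq.~(\ref{expmoment}) then increases by at most $21K^2k_2\|v\|$, whatever the choice of $B$. For each of the three initial conditions, the final configuration therefore satisfies
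\begin{equation}
\E e^{\langle v,\xi\rangle}\le\exp\big[(L^{1/4}+21K^2k_2)\|v\|+b\|v\|^2\big].
\end{equation}
Since $k_2=o(\sqrt L)$, its law is diffuse.
\end{proof}

\subsection{Completing the proof}

We apply Eq.~(\ref{master}) once more, with $l=1$, $k=k_2$, $s=s_0$ and $\tau\le L^2$. Define
\begin{equation}
Q_\tau(\zeta)=\Lambda^{-2}\sum_{n=1}^{k_2-1}\E_\zeta\big[U_{1,n}(\tau)U_{1,n}(\tau)^{\mathsf T}\big],\qquad\varepsilon_\tau(\zeta)=\sqrt N\,\mathcal E_\tau(\zeta).
\end{equation}
Here $\ln\Lambda=O(L^{0.45}\ln L)$ and $\kappa k_2=O(L^{0.86})$, so $\sqrt{k_2}\,\Lambda e^{\kappa k_2}\le e^{L^{0.87}}$. Part (i) follows from the Cauchy--Schwarz inequality. Part (ii) follows from Eqs.~(\ref{Ubounds}) and (\ref{HS}), because $\sum_{n\le k_2}c_n(\tau)^2\le\Lambda^2$.

For part (iii), set $\tau=T-y$ and $\zeta=\xi(y)$ in Eq.~(\ref{error}). The Markov property and Lemmas~\ref{lem:typical} and~\ref{lem:early} give $\E\,\mathcal E_{T-y}(\xi(y))\le2\Lambda N^{-10}$. Since $\mathcal E_{T-y}\le2\Lambda$ and $\Lambda\le N$,
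\begin{equation}
\E\big[\varepsilon_{T-y}(\xi(y))^2\big]\le4\Lambda^2N^{-9}\le N^{-6}.
\end{equation}
This proves Proposition~\ref{prop:main}.\qed

\end{document}
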